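\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\normT}[1]{\lVert#1\rVert_T}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Convergence Proof for Distributionally Robust\\ Decentralized Learning with Compressed Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AD-GDA, introduced by Zecchin, Kountouris and Gesbert, trains a distributionally robust model over a network by combining stochastic gradient descent/ascent with compressed gossip. Its main guarantee, a stationarity bound for non-convex losses, was obtained through a long recursion that tracks a moving dual maximizer. We give a short proof that needs no such recursion: we freeze the model at its current value, replay the dual iteration without noise, and compare the runs through one contraction inequality. The argument is self-contained. It covers the projection onto the simplex, which the original proof leaves out, and it removes the non-vanishing variance term of the original bound. The printed statement needs three corrections to its constants and initialization, and we show by examples that none of them can be omitted.
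\end{abstract}

\section{Introduction}
When the nodes of a network hold data from different distributions, a model that is good on average may serve some of them poorly. Distributionally robust learning addresses this by letting an adversary reweight the local losses \citep{mohri}. \citet{zkg} proposed AD-GDA to solve the resulting minimax problem without a server. Each node takes a descent step on the model and a projected ascent step on the weights, and then gossips with its neighbors, compressing the model updates.

Their main result, Theorem 4.3 of that paper, states that for non-convex losses the mean squared gradient of the robust objective is $\mathcal O(T^{-1/2})$ after $T$ rounds, up to a term $\sigma_\theta^2/m$ that does not vanish. The proof follows \citet{lin}. It expands the squared distance between the average dual iterate and the current maximizer, splits it by a tuned Young inequality, and carries the consensus errors through the resulting recursion. This takes some sixty displayed lines, in addition to imported consensus bounds. It also treats the dual step as unconstrained: the proof of their Lemma A.11 drops the projection and takes the dual gradient to vanish at the maximizer.

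In this work we avoid tracking the maximizer. For a fixed model, a complete dual round (ascent, projection and gossip) is a contraction. The dual iterate at time $t$ is therefore close to what the network would have computed had the model \emph{always} been equal to its current value. The discrepancy consists of the dual noise and a geometric average of recent model displacements, and each is bounded directly.

\begin{table}[h]
\centering
\caption{The two analyses of AD-GDA for non-convex losses.}
\label{tab:comparison}
\small
\begin{tabular}{@{}lcccc@{}}
\toprule
 & Dual error & Projection & Consensus bound & Residual term\\ \midrule
\citet{zkg} & moving-target recursion & omitted & imported & $\sigma_\theta^2/m$\\
This work & replay with a frozen model & included & proved & none\\ \bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Contributions:} Our results, summarized in Table \ref{tab:comparison}, are as follows.
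\begin{itemize}
\item We give a short proof of the non-convex guarantee, under the same assumptions and learning rates, for every $T$ and with explicit constants. It relies only on textbook facts.
\item We obtain a stronger bound. It keeps the $1/m$ speedup in both variances, has no residual term, and depends on topology and compression only at order $1/T$.
\item We correct three details of the printed statement: a dropped factor $(\kappa+1)^2$, a power of the spectral gap in the consensus step size, and the initialization of the public variables. Our theorem also covers the algorithm exactly as printed.
\end{itemize}

\section{Related Work}
\paragraph{Two-time-scale descent/ascent.} The view of the primal iteration as inexact descent on the max function, and the regularity of that function, are taken from \citet{lin}. We know of no other proof of the AD-GDA theorem than the original one. The shortest arguments we know for related results use a potential built from function values \citep{yang}. They have no residual term, and \citet{ha} gives such a bound for simultaneous updates. These results are centralized and assume an unconstrained dual variable satisfying a Polyak--\L ojasiewicz inequality. Regarding the slow variable as frozen and comparing with noise-free dynamics is the classical idea of two-time-scale stochastic approximation \citep{borkar}, and our replay is a finite-time form of it. \citet{chandak} also gains accuracy by averaging the slow noise, for contractive iterations.

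\paragraph{Decentralized methods with constraints.} \citet{larsson} analyze unconstrained decentralized gradient descent by separating contraction to a fixed point from the bias of that point. We use the same separation. With projections and step size $\eta$, \citet{choi} bound the bias by $\mathcal O(\sqrt\eta)$ in general and by $\mathcal O(\eta)$ on a half-space. Our Lemma \ref{lem:frozen} gives an $\mathcal O(\eta)$ bound on the simplex. Its last step is the $\ell_1$--$\ell_2$ comparison familiar from sparse estimation \citep{bickel}. \citet{chen} noticed a similar omission of the projection in the analysis of another decentralized minimax method, and treat constraints with a different algorithm.

\paragraph{Compressed gossip.} AD-GDA communicates through CHOCO-GOSSIP \citep{koloskova}. Our consensus lemma uses the same two error sequences as that work. We compare norms of whole sequences, in the spirit of the small-gain analysis of \citet{nedic}.

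\section{Preliminaries}
\paragraph{Distributed system.} There are $m$ nodes. We write $|x|$ for the Euclidean norm of a vector, $|x|_1$ for its $\ell_1$ norm and $x[j]$ for its $j$th coordinate. A capital letter $X=(x_1,\dots,x_m)$ denotes a stack of one vector per node, with mean $\bar x$. A single vector is identified with the stack of its $m$ copies. For a stack and for a random sequence of stacks, respectively, we set
\[
\norm{X}^2=\frac1m\sum_{i=1}^m|x_i|^2,\qquad \normT{X}^2=\frac1T\sum_{t=0}^{T-1}\E\norm{X^t}^2 .
\]
Both satisfy the triangle inequality. Gossip acts by $(WX)_i=\sum_jw_{ij}x_j$.
\begin{assumption}\label{as:W}
$W$ is symmetric and doubly stochastic, and its second largest eigenvalue modulus is $1-\rho$ with $\rho\in(0,1]$. We put $\beta=\|I-W\|_2\le 2$.
\end{assumption}

\paragraph{Compressed communication.} Model updates pass through a possibly random map $Q$.
\begin{assumption}\label{as:Q}
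There is $\delta\in(0,1]$ such that $\E|Q(x)-x|^2\le(1-\delta)|x|^2$ for all $x\in\R^d$.
\end{assumption}

\paragraph{Distributionally robust network loss.} Let $\Delta\subset\R^m$ be the probability simplex, $f_i$ the loss of node $i$, $r$ a regularizer and $\alpha>0$. The goal is to minimize $\Phi$ over $\R^d$, where
\begin{equation}\label{eq:problem}
g_i(\theta,\lambda)=\lambda[i]f_i(\theta)+\alpha r(\lambda),\qquad g=\frac1m\sum_{i=1}^mg_i,\qquad \Phi(\theta)=\max_{\lambda\in\Delta}g(\theta,\lambda).
\end{equation}
We write $\lambda^*(\theta)=\argmax_{\lambda\in\Delta}g(\theta,\lambda)$.
\begin{assumption}\label{as:g}
Each $g_i$ has an $L$-Lipschitz gradient on $\R^d\times\Delta$ and is $\mu$-strongly concave in $\lambda$. We put $\kappa=L/\mu\ge1$.
\end{assumption}
\begin{assumption}\label{as:oracle}
At every $(\theta,\lambda)$, node $i$ can draw unbiased estimates of $\nabla_\theta g_i$ and $\nabla_\lambda g_i$. Their variances are at most $\sigma_\theta^2$ and $\sigma_\lambda^2$, and their second moments at most $G_\theta^2$ and $G_\lambda^2$.
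\end{assumption}
These are the assumptions of \citet{zkg}. As in their analysis, samples are fresh in each round and independent across nodes.

\section{Convergence of AD-GDA}
Node $i$ holds a model $\theta_i^t$, a public copy $\hat\theta_i^t$ and weights $\lambda_i^t$. These start from values $\theta^0$, $\hat\theta^0$ and $\lambda^0\in\Delta$ common to all nodes. Let $U^t$ and $V^t$ be the stacks of primal and dual stochastic gradients at $(\theta_i^t,\lambda_i^t)$, and let $\proj$ be the Euclidean projection onto $\Delta$. With $Q$ and $\proj$ applied at each node, AD-GDA reads
\begin{equation}\label{eq:alg}
\begin{aligned}
\Theta^{t+1}&=\Theta^t-\eta_\theta U^t-\gamma(I-W)\hat\Theta^t,\\
\hat\Theta^{t+1}&=\hat\Theta^t+Q(\Theta^{t+1}-\hat\Theta^t),\\
\Lambda^{t+1}&=W\proj(\Lambda^t+\eta_\lambda V^t).
\end{aligned}
\end{equation}
The auxiliary variable $s_i^t$ of the original listing stores $(W\hat\Theta^t)_i$.

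\subsection{Convex Loss Function}
\citet[Theorem 4.1]{zkg} also bound the optimality gap for convex losses. Under the stated assumptions that result is immediate, which is why we regard the non-convex theorem as the main one.
\begin{proposition}
If Assumption \ref{as:oracle} holds and every $f_i$ is convex, then $\Phi$ is constant. In particular, the optimality gap is zero.
\end{proposition}
Indeed, $|f_i(\theta)-f_i(\theta')|=|\nabla_\lambda g_i(\theta,\lambda)-\nabla_\lambda g_i(\theta',\lambda)|\le2G_\lambda$, and a bounded convex function on $\R^d$ is constant. This reflects only the strength of the assumption. We do not study convex variants with a bounded primal domain.

\subsection{Non-convex Loss Function}
Let $N=16\rho+\rho^2+4\beta^2+2\rho\beta^2-8\rho\delta$. From now on Assumptions \ref{as:W}--\ref{as:oracle} hold, $T\ge1$, and
\begin{equation}\label{eq:steps}
\eta_\lambda=\frac1{2L\sqrt T},\qquad \eta_\theta=\frac{\eta_\lambda}{16(\kappa+1)^2},\qquad 0<\gamma\le\frac{\rho\delta}{N}.
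\end{equation}
The initialization enters through
\[
D_\lambda^0=|\lambda^0-\lambda^*(\theta^0)|,\qquad \hat G_\theta=G_\theta+32(\kappa+1)^2L|\theta^0-\hat\theta^0|,
\]
so that $\hat G_\theta=G_\theta$ when the public copies start at $\theta^0$. The contraction rates and consensus radii are
\[
q=\eta_\lambda\mu=\frac1{2\kappa\sqrt T},\qquad c=\frac{\gamma\rho}2,\qquad \epsilon_\theta=\frac{\eta_\theta\hat G_\theta}{c},\qquad \epsilon_\lambda=\frac{\eta_\lambda G_\lambda}{\rho}.
\]
Note that $L\eta_\lambda=\kappa q$ and $\kappa L\eta_\theta\le q/16$.

Gossip preserves means, so the average model follows
\begin{equation}\label{eq:mean}
\bar\theta^{t+1}=\bar\theta^t-\eta_\theta(h^t+\zeta^t),\qquad h^t=\frac1m\sum_{i=1}^m\nabla_\theta g_i(\theta_i^t,\lambda_i^t),
\end{equation}
where the $\zeta^t$ are martingale differences with $\E|\zeta^t|^2\le\sigma_\theta^2/m$. This is stochastic gradient descent on $\Phi$ with bias $h^t-\nabla\Phi(\bar\theta^t)$. The next lemma, proved in Appendix \ref{app:proof}, bounds the bias by a small fraction of $h$ plus terms that vanish as $T$ grows.

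\begin{lemma}\label{lem:bias}
The iterates of \eqref{eq:alg} satisfy
\[
\normT{h-\nabla\Phi(\bar\theta)}\le\frac{\normT h}{16}+\frac{LD_\lambda^0}{\sqrt{qT}}+\frac{\sigma_\theta}{16}\sqrt{\frac qm}+\kappa\sigma_\lambda\sqrt{\frac qm}+(\kappa+1)L\epsilon_\theta+11\sqrt\kappa L\epsilon_\lambda .
\]
\end{lemma}

The usual descent inequality absorbs the first term, and the theorem follows.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:W}--\ref{as:oracle} and with the step sizes \eqref{eq:steps}, AD-GDA satisfies
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\E|\nabla\Phi(\bar\theta^t)|^2\le\frac{64(\kappa+1)^2L\,\Delta\Phi^T+12\kappa L^2(D_\lambda^0)^2}{\sqrt T}+\frac{\sigma_\theta^2+3\kappa\sigma_\lambda^2}{m\sqrt T}+\frac{\hat G_\theta^2}{c^2T}+\frac{182\,\kappa G_\lambda^2}{\rho^2T},
\end{equation}
where $\Delta\Phi^T=\Phi(\theta^0)-\E\Phi(\bar\theta^T)$. For $\gamma=\rho\delta/N$ one has $c\ge\rho^2\delta/82$.
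\end{theorem}

In particular, AD-GDA converges at rate $\mathcal O(T^{-1/2})$ with one sample per node and round. Large batches are not needed.

\subsection{Comparison with the original statement}\label{sec:compare}
With $c_0=\rho^2\delta/82$, and with $D_\lambda\le\sqrt2$ a bound on the dual error along the run, the bound printed in \citet[Theorem 4.3]{zkg} is
\begin{equation}\label{eq:printed}
\mathcal O\!\left(\frac{L\Delta\Phi^T+\kappa^2L^2D_\lambda^0}{\sqrt T}+\frac{D_\lambda LG_\theta}{c_0\sqrt T}+\frac{\sigma_\theta^2+\kappa\sigma_\lambda^2}{m\sqrt T}+\frac{G_\theta^2}{c_0^2T}+\frac{\kappa G_\lambda^2}{\rho^2T}\right)+\frac{\sigma_\theta^2}m .
\end{equation}
Since $(D_\lambda^0)^2\le\sqrt2D_\lambda^0$, inequality \eqref{eq:main} implies \eqref{eq:printed} term by term with absolute constants, once three details are corrected.
\begin{enumerate}
\item[(i)] The term $L\Delta\Phi^T$ carries a factor $(\kappa+1)^2$. The original derivation has this factor until its last two displays, where $64(\kappa+1)^2$ becomes $256$.
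\item[(ii)] The rate $c_0$ belongs to $\gamma=\rho\delta/N$; \citet{singh} use a step size of this form. The printed value $\gamma=\rho^2\delta/N$ comes from the statement of Theorem 2 of \citet{koloskova}. Theorem \ref{thm:main} covers it too, with $c\ge\rho c_0$.
\item[(iii)] A bound that does not involve $|\theta^0|$ presupposes $\hat\theta^0=\theta^0$. The printed initialization $s_i^0=0$ corresponds to $\hat\theta^0=0$. Theorem \ref{thm:main} covers it through $\hat G_\theta$.
\end{enumerate}
Items (ii) and (iii) affect only a term of order $1/T$. None of the three is a loss caused by our method: Appendix \ref{app:examples} shows that \eqref{eq:printed}, read with absolute constants, is false if any one correction is omitted.

\section{Conclusion}
The non-convex guarantee for AD-GDA follows from the descent inequality and from the fact that a dual round is a contraction. Replaying the dual iteration with a frozen model replaces the tracking recursion. It also lets the primal noise cancel over the memory of the dual iteration, which removes the residual term. The effect of the projection is confined to one deterministic lemma about the simplex. It would be useful to carry the argument beyond bounded gradient moments, since that assumption excludes all non-constant convex losses.

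\begin{thebibliography}{99}
\small
\bibitem[Bickel et~al.(2009)]{bickel} P.~J. Bickel, Y.~Ritov and A.~B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. \emph{Annals of Statistics}, 37(4), 2009.
\bibitem[Borkar(1997)]{borkar} V.~S. Borkar. Stochastic approximation with two time scales. \emph{Systems \& Control Letters}, 29(5), 1997.
\bibitem[Chandak(2025)]{chandak} S.~Chandak. $O(1/k)$ finite-time bound for non-linear two-time-scale stochastic approximation. arXiv:2504.19375, 2025.
\bibitem[Chen et~al.(2022)]{chen} L.~Chen, H.~Ye and L.~Luo. An efficient stochastic algorithm for decentralized nonconvex-strongly-concave minimax optimization. arXiv:2212.02387, 2022.
\bibitem[Choi and Kim(2023)]{choi} W.~Choi and J.~Kim. On the convergence analysis of the decentralized projected gradient descent method. arXiv:2303.08412, 2023.
\bibitem[Ha(2026)]{ha} J.~Ha. Stochastic gradient descent ascent is suboptimal for nonconvex-P\L{} min-max games. arXiv:2610.07814, 2026.
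\bibitem[Koloskova et~al.(2019)]{koloskova} A.~Koloskova, S.~U. Stich and M.~Jaggi. Decentralized stochastic optimization and gossip algorithms with compressed communication. \emph{ICML}, 2019. arXiv:1902.00340.
\bibitem[Larsson and Michelusi(2025)]{larsson} E.~G. Larsson and N.~Michelusi. Unified analysis of decentralized gradient descent: a contraction mapping framework. arXiv:2503.14353, 2025.
\bibitem[Lin et~al.(2020)]{lin} T.~Lin, C.~Jin and M.~I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. \emph{ICML}, 2020. arXiv:1906.00331.
\bibitem[Mohri et~al.(2019)]{mohri} M.~Mohri, G.~Sivek and A.~T. Suresh. Agnostic federated learning. \emph{ICML}, 2019.
\bibitem[Nedi\'c et~al.(2017)]{nedic} A.~Nedi\'c, A.~Olshevsky and W.~Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. \emph{SIAM Journal on Optimization}, 27(4), 2017.
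\bibitem[Singh et~al.(2019)]{singh} N.~Singh, D.~Data, J.~George and S.~Diggavi. SPARQ-SGD: event-triggered and compressed communication in decentralized stochastic optimization. arXiv:1910.14280, 2019.
\bibitem[Yang et~al.(2022)]{yang} J.~Yang, A.~Orvieto, A.~Lucchi and N.~He. Faster single-loop algorithms for minimax optimization without strong concavity. \emph{AISTATS}, 2022. arXiv:2112.05604.
\bibitem[Zecchin et~al.(2022)]{zkg} M.~Zecchin, M.~Kountouris and D.~Gesbert. Communication-efficient distributionally robust decentralized learning. \emph{Transactions on Machine Learning Research}, 2022. arXiv:2205.15614.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Useful inequalities}
\paragraph{Averaging.} For a stack $X$ and a vector $y$ we have $\norm{X-y}^2=\norm{X-\bar x}^2+|\bar x-y|^2$ and $\norm{WX-\bar x}\le(1-\rho)\norm{X-\bar x}$. The maps $W$ and $\proj$ are non-expansive. Delaying a sequence and padding it with zeros does not increase $\normT\cdot$.

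\paragraph{Regularity.} Adding the optimality conditions of $\lambda=\lambda^*(\theta)$ and $\lambda'=\lambda^*(\theta')$ gives $\mu|\lambda-\lambda'|^2\le L|\theta-\theta'||\lambda-\lambda'|$, so $\lambda^*$ is $\kappa$-Lipschitz. As the maximizer is unique, Danskin's theorem gives $\nabla\Phi(\theta)=\nabla_\theta g(\theta,\lambda^*(\theta))$, which is therefore $2\kappa L$-Lipschitz. By \eqref{eq:problem}, $|f_i(\theta)-f_i(\theta')|=|\nabla_\lambda g_i(\theta,\lambda)-\nabla_\lambda g_i(\theta',\lambda)|\le L|\theta-\theta'|$. Thus $|\nabla f_i|\le L$, and for all $\lambda,\lambda'\in\Delta$,
\begin{equation}\label{eq:l1}
|\nabla_\theta g(\theta,\lambda)-\nabla_\theta g(\theta,\lambda')|\le\frac Lm|\lambda-\lambda'|_1 .
\end{equation}

\paragraph{Contraction.} Let $\Pi$ be the orthogonal projection of $\R^m$ onto $\one^\perp$, and note that $\proj\circ\Pi=\proj$. A noise-free dual round with models $\Theta$ is the map $F_\Theta$ from stacks of points of $\Delta$ to such stacks given by
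\[
F_\Theta(\Lambda)=W\proj A_\Theta(\Lambda),\qquad A_\Theta(\Lambda)_i=\Pi\big(\lambda_i+\eta_\lambda\nabla_\lambda g_i(\theta_i,\lambda_i)\big).
\]
It satisfies
\begin{equation}\label{eq:contract}
\norm{F_\Theta(\Lambda)-F_{\Theta'}(\Lambda')}\le\norm{A_\Theta(\Lambda)-A_{\Theta'}(\Lambda')}\le(1-q)\norm{\Lambda-\Lambda'}+\kappa q\norm{\Theta-\Theta'}.
\end{equation}
The dependence on $\Theta$ is $L$-smoothness. The dependence on $\Lambda$ is the standard contraction of a gradient step: along the simplex its Jacobian is symmetric, with spectrum in $[1-\eta_\lambda L,1-\eta_\lambda\mu]\subset[0,1-q]$. If $r$ is not $C^2$, mollify it within the affine hull of $\Delta$ to obtain the bound on the relative interior, and extend by continuity.

\begin{lemma}[Consensus]\label{lem:consensus}
$\normT{\Lambda-\bar\lambda}\le\epsilon_\lambda$ and $\normT{\Theta-\bar\theta}\le\epsilon_\theta$.
\end{lemma}
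\begin{proof}
We use $\normT{X}\le\norm{X^0}/\sqrt T+\normT{(X^{t+1})_t}$ for deterministic $X^0$. All norms below are finite because $T$ is. The projected step moves $\Lambda^t$ by at most $\eta_\lambda\norm{V^t}$. Hence $\normT{\Lambda-\bar\lambda}\le(1-\rho)(\normT{\Lambda-\bar\lambda}+\eta_\lambda G_\lambda)$, which gives the first claim.

Let $a=\normT{\Theta-\bar\theta}$, $b=\normT{\Theta-\hat\Theta}$ and $u=\gamma\beta b+\eta_\theta\hat G_\theta$, and note that $\eta_\theta\hat G_\theta=\eta_\theta G_\theta+|\theta^0-\hat\theta^0|/\sqrt T$. Substitute $(I-W)\hat\Theta^t=(I-W)(\Theta^t-\bar\theta^t)-(I-W)(\Theta^t-\hat\Theta^t)$ in \eqref{eq:alg}. The first update, and then the second together with $\sqrt{1-\delta}\le1-\delta/2$, give
\[
a\le(1-\gamma\rho)a+u,\qquad b\le(1-\delta/2)b+\gamma\beta a+u .
\]
So $a\le u/(\gamma\rho)$ and $b\le2(\rho+\beta)u/(\rho\delta)$. Since $N\ge8\rho+4\beta^2\ge4\beta(\rho+\beta)$, the bound on $\gamma$ yields $\gamma\beta b\le u/2$. Therefore $u\le2\eta_\theta\hat G_\theta$ and $a\le\epsilon_\theta$.
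\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: Non-convex case}\label{app:proof}
By \eqref{eq:mean} and the $2\kappa L$-smoothness of $\Phi$,
\[
\E\Phi(\bar\theta^{t+1})\le\E\Phi(\bar\theta^t)-\eta_\theta\E\langle\nabla\Phi(\bar\theta^t),h^t\rangle+\kappa L\eta_\theta^2\big(\E|h^t|^2+\sigma_\theta^2/m\big).
\]
Sum over $t$, and use $2\langle x,y\rangle=|x|^2+|y|^2-|x-y|^2$ and $\kappa L\eta_\theta\le q/16$, to obtain
\[
\normT{\nabla\Phi(\bar\theta)}^2+\Big(1-\frac q8\Big)\normT h^2\le\frac{2\Delta\Phi^T}{\eta_\theta T}+\frac{q\sigma_\theta^2}{8m}+\normT{h-\nabla\Phi(\bar\theta)}^2 .
\]
The last term is at most six times the sum of the squares of the six terms in Lemma \ref{lem:bias}. Since $6/256\le1-q/8$, the terms in $\normT h^2$ can be dropped. Inserting the values of $q$, $\eta_\theta$, $\epsilon_\theta$ and $\epsilon_\lambda$ gives \eqref{eq:main}. The claim on $c$ follows from $N\le41$. \qed

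\medskip
It remains to prove Lemma \ref{lem:bias}. We reduce it to the following deterministic fact, proved afterwards: with a frozen model, a network that starts at the maximizer stays near it.

\begin{lemma}[Frozen model]\label{lem:frozen}
For $\theta\in\R^d$ and $t\ge0$, let $X=F_\theta^t(\lambda^*(\theta))$ be the result of $t$ rounds of $F_\theta$ started at $\lambda^*(\theta)$. Then $|\bar x-\lambda^*(\theta)|_1\le10\sqrt\kappa\,m\epsilon_\lambda$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:bias}]
Define a noise-free run $Y$ and a frozen replay $X$ by
\[
Y^0=\lambda^0,\qquad Y^{t+1}=F_{\Theta^t}(Y^t),\qquad X^t=F_{\bar\theta^t}^{\,t}\big(\lambda^*(\bar\theta^t)\big).
\]
By smoothness and Lemma \ref{lem:consensus}, $\normT{h-\nabla_\theta g(\bar\theta,\bar\lambda)}\le L(\epsilon_\theta+\epsilon_\lambda)$. By Lemma \ref{lem:frozen}, $|\bar\lambda^t-\lambda^*(\bar\theta^t)|_1\le\sqrt m\norm{\Lambda^t-X^t}+10\sqrt\kappa\,m\epsilon_\lambda$. Hence \eqref{eq:l1} gives
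\begin{equation}\label{eq:split}
\normT{h-\nabla\Phi(\bar\theta)}\le L\epsilon_\theta+11\sqrt\kappa L\epsilon_\lambda+\frac L{\sqrt m}\normT{\Lambda-Y}+L\normT{Y-X}.
\end{equation}

\emph{Removing the noise.} Before projection and gossip, the updates of $\Lambda^t$ and $Y^t$ differ, after applying $\Pi$, by $A_{\Theta^t}(\Lambda^t)-A_{\Theta^t}(Y^t)$ plus a noise that is centered given the past. By \eqref{eq:contract}, $\E\norm{\Lambda^{t+1}-Y^{t+1}}^2\le(1-q)^2\E\norm{\Lambda^t-Y^t}^2+\eta_\lambda^2\sigma_\lambda^2$. Therefore
\begin{equation}\label{eq:noise}
\normT{\Lambda-Y}\le\eta_\lambda\sigma_\lambda/\sqrt q .
\end{equation}

\emph{Freezing the model.} Put $\Theta^s=\theta^0$ and $h^s=\zeta^s=0$ for $s<0$, and let $\pi_j=q(1-q)^{j-1}$ for $j\ge1$. Fix $t$ and a sample path. The two runs that lead to $Y^t$ and $X^t$ start at distance at most $D_\lambda^0+\kappa|\theta^0-\bar\theta^t|$. Applying \eqref{eq:contract} $t$ times, and using $\sum_{j>t}\pi_j=(1-q)^t$, we get
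\[
\norm{Y^t-X^t}\le(1-q)^tD_\lambda^0+\kappa\sum_{j\ge1}\pi_j\norm{\Theta^{t-j}-\bar\theta^t}.
\]
By \eqref{eq:mean}, $\bar\theta^{t-j}-\bar\theta^t=\eta_\theta\sum_{l=1}^j(h^{t-l}+\zeta^{t-l})$, and the $\zeta^s$ are orthogonal in $L^2$. With Lemma \ref{lem:consensus}, this gives
\[
\normT{(\Theta^{t-j}-\bar\theta^t)_t}\le\epsilon_\theta+j\eta_\theta\normT h+\eta_\theta\sigma_\theta\sqrt{j/m}.
\]
The geometric distribution $\pi$ has mean $1/q$, so $\sum_j\pi_j\sqrt j\le1/\sqrt q$. By the triangle inequality,
\begin{equation}\label{eq:freeze}
\normT{Y-X}\le\frac{D_\lambda^0}{\sqrt{qT}}+\kappa\epsilon_\theta+\frac{\kappa\eta_\theta}q\Big(\normT h+\sigma_\theta\sqrt{\frac qm}\Big).
\end{equation}
Insert \eqref{eq:noise} and \eqref{eq:freeze} into \eqref{eq:split}, and use $L\eta_\lambda=\kappa q$ and $\kappa L\eta_\theta\le q/16$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:frozen}]
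We omit $\theta$ from the notation and write $\epsilon=\epsilon_\lambda$. By \eqref{eq:contract} and Banach's theorem, $F$ has a fixed point $Z$, and $\norm{X-Z}\le\norm{\lambda^*-Z}$. Put $v_i=\nabla_\lambda g_i(z_i)$ and $p_i=\proj(z_i+\eta_\lambda v_i)$, so that $Z=WP$ and $\bar p=\bar z$. From $\norm{P-Z}\le\eta_\lambda G_\lambda$ and $\norm{Z-\bar z}\le(1-\rho)\norm{P-\bar z}$ we get $\norm{Z-\bar z}\le\norm{P-\bar z}\le\epsilon$.

\emph{A nearby point on a common face.} Let $S$ be the set of coordinates that are positive in every $p_i$, and let $k=|S|$. Every other coordinate vanishes in some $p_i$, so
\[
\sum_{j\notin S}\bar z[j]^2\le\sum_{i=1}^m|p_i-\bar z|^2\le m\epsilon^2,\qquad\text{and hence}\qquad \sum_{j\notin S}\bar z[j]\le\sqrt{(m-k)m}\,\epsilon .
\]
If $k=0$, this says $m\epsilon\ge1$, and the lemma holds because $\Delta$ has $\ell_1$ diameter at most $2$. Otherwise, form $\nu\in\Delta$ from $\bar z$ by removing its mass outside $S$ and spreading it evenly over $S$. With $w=m\epsilon/\sqrt k\ge\epsilon$,
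\[
|\nu-\bar z|^2\le m\epsilon^2+\frac{(m-k)m\epsilon^2}k=w^2,\qquad \norm{Z-\nu}^2\le2w^2 .
\]

\emph{Locating the fixed point.} Let $n_i=z_i+\eta_\lambda v_i-p_i$. By the optimality condition of the projection, $p_i$ maximizes $\langle n_i,\cdot\rangle$ over $\Delta$. So does $\nu$, because its support lies in that of $p_i$. Since $\bar n=\eta_\lambda\bar v$, it follows that $\langle\bar v,\lambda^*-\nu\rangle\le0$. Strong concavity and smoothness at $z_i$ give
\[
g_i(\lambda^*)-g_i(\nu)\le\langle v_i,\lambda^*-\nu\rangle-\frac\mu2|z_i-\lambda^*|^2+\frac L2|z_i-\nu|^2 .
\]
The left side has a non-negative average over $i$. Therefore $\norm{Z-\lambda^*}\le\sqrt\kappa\norm{Z-\nu}\le\sqrt{2\kappa}\,w$.

\emph{Passing to $\ell_1$.} Both $\lambda^*$ and $\bar x$ are thus within $\sqrt{2\kappa}\,w$ of $\bar z$, and so within $\frac52\sqrt\kappa\,w$ of $\nu$. As $\nu$ is supported on $S$, every $\lambda\in\Delta$ satisfies
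\[
|\lambda-\nu|_1=2\sum_{j\in S}(\nu[j]-\lambda[j])_+\le2\sqrt k\,|\lambda-\nu| .
\]
Applying this to $\lambda^*$ and to $\bar x$ gives $|\bar x-\lambda^*|_1\le10\sqrt{\kappa k}\,w=10\sqrt\kappa\,m\epsilon$.
\end{proof}

\subsection{Necessity of the three corrections}\label{app:examples}
This subsection is not used in the proof of Theorem \ref{thm:main}. Each example omits one correction of Section \ref{sec:compare} and keeps the other two. All have $d=1$, exact gradients, $r(\lambda)=-\frac12|\lambda-\one/m|^2$, $\lambda^0=\one/m$ and $\mu=\alpha\le1$. The losses and their first two derivatives are uniformly bounded, so $L$, $G_\theta$ and $G_\lambda$ can be held fixed and $\Delta\Phi^T$ is bounded. In each example every term of \eqref{eq:printed} tends to $0$ as $T\to\infty$, while $\normT{\nabla\Phi(\bar\theta)}$ does not. We write $J_n=\one\one^\top/n$ for the $n\times n$ averaging matrix, and fix a smooth compactly supported $\phi$ with $\phi'(0)=1$.

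\paragraph{(i) The factor $(\kappa+1)^2$.} Take $m=2$, $W=J_2$, no compression, $f_1=f_2=\phi$, $\theta^0=0$ and $\alpha=T^{-1/2}$. Then $\Phi=\phi/2$, $D_\lambda^0=0$ and $\kappa=L\sqrt T$. Since $|\bar\theta^t|\le T\eta_\theta G_\theta\to0$, we have $\normT{\nabla\Phi(\bar\theta)}\to1/2$.

\paragraph{(ii) The consensus step size.} Take $m=3$, $\alpha=1$, no compression, $\theta^0=0$, and
\[
\rho=T^{-1/5},\qquad W=(1-\rho)\operatorname{diag}(1,J_2)+\rho J_3,\qquad \gamma=\rho^2/N\le\rho^2 .
\]
The eigenvalues of $W$ are $1$, $1-\rho$ and $0$, and $c_0\sqrt T\to\infty$. Let $f_i(\theta)=\frac12(\theta-a_i)^2$ on $[0,1]$ with $(a_1,a_2,a_3)=(1,0,0)$, extended smoothly with compact support.

By induction, all models stay in $[0,1]$ and all dual coordinates stay at least $1/6$. Indeed, the primal update is a convex combination of the current models and $a_i$. The projected ascent step equals $(1-\eta_\lambda)\lambda_i+\eta_\lambda\big((1-f_i)\one/3+f_ie_i\big)$, where $e_i$ is the $i$th unit vector and $0\le f_i\le1/2$. It follows that $M_t=\max_i|\theta_i^t-a_i|$ obeys $M_{t+1}\le(1-\eta_\theta/6)M_t+\rho^3$. Since $\rho^3/\eta_\theta\to0$, we get $\bar\theta^t\to1/3$ uniformly over $t\ge T^{3/4}$. Finally, $\lambda^*(1/3)[1]=10/27$, so $\Phi'(1/3)=-1/81$ and $\normT{\nabla\Phi(\bar\theta)}\to1/81$.

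\paragraph{(iii) The public copies.} Take $m=2$, $W=J_2$, $\alpha=1$, $\hat\theta^0=0$ and $f_1=f_2=\phi(\cdot-\theta^0)$. Let $Q(x)=\omega x$, with $\omega$ uniform on $[1/2,1]$ and drawn independently at each call. The primal recursion is linear with bounded forcing. For fixed $T$ and $\theta^0\to\infty$, we therefore have $\bar\theta^t=\theta^0+\mathcal O(1)$ and $\theta_1^t-\theta_2^t=R_t\theta^0+\mathcal O(1)$, where $R_t$ is a polynomial in the factors $\omega$.

Setting the first factor at node 2 to $1/2$ and all others to $1$ gives $R_t=-\gamma(1-\gamma)^{t-2}/2$ for $t\ge2$. These polynomials are thus nonzero, and so nonzero almost surely. Choose $\theta^0=\theta^0(T)$ so large that, with probability at least $1/2$, both models lie outside the support of the loss for all $2\le t<T$. On that event $|\bar\theta^t-\theta^0|\le2\eta_\theta G_\theta$ for all $t<T$. Hence $\normT{\nabla\Phi(\bar\theta)}^2\ge1/8-o(1)$.

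\end{document}
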